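\documentclass[graybox]{svmult}

\usepackage{type1cm}
\usepackage[bottom]{footmisc}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tO}{\widetilde{\Omega}}

\begin{document}

\title*{Two-level ORAS for heterogeneous Helmholtz problems: coarse stability
and a worst-case sharp eigenvalue threshold from a local condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coarse stability for two-level ORAS}
\institute{}

\maketitle

\abstract{
Parolin and Nataf~\cite{PN} proved that two-level ORAS with an extended
harmonic coarse space of threshold \(\tau\) has contraction factor
\(\sigma\sqrt{k_0k_1\tau}\), assuming that the Galerkin coarse problem is
well-posed with stability constant \(\sigma\).
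At the continuous level and for \(L^\infty\) coefficients, we replace this
global assumption by a condition on each subdomain.
The same algorithm is then well defined and contracts with factor
\(12C_a^2\sqrt{\kappa k_0k_1\tau}\) whenever this number is less than one.
Here \(C_a\) and \(1/\kappa\) are the continuity and inf-sup constants of the
Helmholtz problem, and \(k_0,k_1\) are overlap multiplicities.
Thus \(\tau\lesssim\kappa^{-1}\) suffices, whereas the duality arguments used
for related spaces in~\cite{Hu2025,Ma2025b} ask for \(\tau\lesssim\kappa^{-2}\).
The local condition holds for small subdomains with generous overlap, and for
non-resonant subdomains of any size if the overlap and \(\tau\) are small
enough. It holds for every decomposition after adding local vectors whose
number is independent of \(\tau\) and \(\kappa\).
One-dimensional examples show that the orders \(\tau\sim\kappa^{-1}\) and
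\(\sigma\sim\kappa^{1/2}\) cannot be improved in general, and that without the
local condition the coarse problem can be singular for all small \(\tau\).
}

\section{ORAS method with extended harmonic coarse space}\label{sec:setting}

\noindent
\textbf{Model problem.}
We follow the notation of~\cite{PN}.
Let \(\Omega\subset\mathbb{R}^d\), \(d\in\{1,2,3\}\), be a bounded Lipschitz
domain, let \(\omega>0\), and let \(\mu,\nu\in L^\infty(\Omega)\) be bounded
below by positive constants. For \(D\subset\Omega\) we set
\begin{align*}
    m_D(u,v)&:=\omega^2(\nu u,v)_{L^2(D)},\qquad
    c_D(u,v):=(\mu\nabla u,\nabla v)_{L^2(D)^d}+m_D(u,v),\\
    a_D(u,v)&:=c_D(u,v)-2m_D(u,v)
        -\imath\omega(u,v)_{L^2(\partial D\cap\partial\Omega)},\\
    b_D(u,v)&:=a_D(u,v)
        -\imath\omega(u,v)_{L^2(\partial D\setminus\partial\Omega)},
\end{align*}
together with \(\|v\|_D^2:=c_D(v,v)\) and \(|v|_D^2:=m_D(v,v)\).
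The index is omitted when \(D=\Omega\).
Adjoints, orthogonality and distances in \(V:=H^1(\Omega)\) refer to \(c\), and
\(V(D)\) is the closed subspace of functions vanishing a.e.\ outside \(D\).
Given a bounded anti-linear form \(l\), the Helmholtz impedance problem reads
\begin{equation}\label{eq:model}
    \text{Find } u\in V \text{ such that:}\qquad
    a(u,v)=l(v),\quad\forall v\in V.
\end{equation}
As in~\cite{PN}, this problem and the local problems for the forms
\(b_{\Omega_j}\) below are taken to be well-posed, which is the case whenever
unique continuation holds.

Define \(A,N,G:V\to V\) by \(c(Au,v)=a(u,v)\), \(c(Nu,v)=m(u,v)\) and
\(c(Gu,v)=\omega(u,v)_{L^2(\partial\Omega)}\).
The operators \(N\) and \(G\) are compact, non-negative and commute with complex
conjugation, and
\begin{equation}\label{eq:A}
    A=\Id-2N-\imath G,\qquad A^*=A+2\imath G,\qquad
    \overline{A^*v}=A\overline{v}.
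\end{equation}
We write \(C_a:=\|A\|\) and \(\kappa:=\|A^{-1}\|\).
Both are at least \(1\), because \(A-\Id\) is compact.
By the multiplicative trace inequality, \(C_a\) is bounded uniformly in
\(\omega\geq1\). The constant \(\kappa\) is of order \(\omega\) for non-trapping
problems, but no bound on it is assumed.

\smallskip
\noindent
\textbf{One-level operators.}
Let \(\Omega_j\subset\tO_j\subset\Omega\), \(j=1,\ldots,J\), be Lipschitz
subdomains, and let \(\chi_j\geq0\) be Lipschitz functions which vanish on
\(\Omega\setminus\Omega_j\) and sum to \(1\).
Let \(E_j:H^1(\Omega_j)\to V(\tO_j)\) be bounded linear extension operators
which extend products \(\chi_jv\) by zero.
Restrictions and extensions by zero are left implicit.
We denote by \(k_0\) and \(k_1\) the largest number of sets \(\Omega_j\),
respectively \(\tO_j\), with a common point.
For \(v_j\in V(\Omega_j)\) and \(v\in V\),
\begin{equation}\label{eq:k01}
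    \big\|\textstyle\sum_jv_j\big\|^2\leq k_0\sum_j\|v_j\|^2,\qquad
    \sum_j\|v\|_{\tO_j}^2\leq k_1\|v\|^2,\qquad
    \sum_j|v|_{\tO_j}^2\leq k_1|v|^2.
\end{equation}
The Optimized Restricted Additive Schwarz (ORAS) preconditioner is the map
\(M:r\in V\mapsto\sum_j\chi_jw_j\), where \(w_j\in H^1(\Omega_j)\) solves
\(b_{\Omega_j}(w_j,v)=c(r,E_jv)\) for all \(v\in H^1(\Omega_j)\).
Its error propagation operator is
\begin{equation}\label{eq:T}
    T:=\Id-MA=\textstyle\sum_jK_j,\qquad K_j:=\chi_jR_j,
\end{equation}
where \(R_j:H^1(\tO_j)\to H^1(\Omega_j)\) is given by
\begin{equation}\label{eq:R}
    b_{\Omega_j}(R_jz,v)=b_{\Omega_j}(z,v)-a_{\tO_j}(z,E_jv),
    \qquad\forall v\in H^1(\Omega_j).
\end{equation}
It follows from~\eqref{eq:R} that \(R_j\) produces and reproduces local
solutions:
\begin{equation}\label{eq:harmonic}
    a_{\Omega_j}(R_jz,\chi_jv)=0\ \ \forall v\in H^1(\Omega_j),
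    \qquad
    R_jz=z\ \text{ if } a_{\tO_j}(z,\cdot)=0 \text{ on } V(\tO_j).
\end{equation}

\smallskip
\noindent
\textbf{Coarse space and two-level algorithm.}
Each \(K_j:H^1(\tO_j)\to V\) is compact~\cite[Prop.~1]{PN}.
For \(\tau>0\), the coarse space of~\cite{Nataf2025,PN} is
\begin{equation*}
    U_\tau:=\textstyle\sum_jU_{j,\tau},\qquad
    U_{j,\tau}:=\operatorname{span}
    \{K_jz\ :\ K_j^*K_jz=\lambda z,\ \lambda>\tau\},
\end{equation*}
where \(H^1(\tO_j)\) carries the inner product \(c_{\tO_j}\).
The singular value decomposition of \(K_j\) and~\eqref{eq:k01} give
\begin{equation}\label{eq:eta}
    \dist(K_jz,U_{j,\tau})\leq\sqrt{\tau}\,\|z\|_{\tO_j},\qquad
    \dist(Tv,U_\tau)\leq\eta\|v\|,\qquad \eta:=\sqrt{k_0k_1\tau}.
\end{equation}
To allow for enrichment, we consider coarse spaces \(U=\sum_jZ_j\) with
\(Z_j\) finite dimensional and \(U_{j,\tau}\subset Z_j\subset V(\Omega_j)\).
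The method of~\cite{PN} is the case \(Z_j=U_{j,\tau}\).
The coarse problem is well-posed if, for each \(v\in V\), a unique
\(P_0v\in U\) satisfies \(a(v-P_0v,v_0)=0\) for all \(v_0\in U\).
The iterate \(u^{n+1}_{\mathrm{II}}\) is obtained from \(u^n_{\mathrm{II}}\) by
one ORAS step followed by the Galerkin correction in \(U\), so that
\begin{equation}\label{eq:iteration}
    u-u^{n+1}_{\mathrm{II}}=(\Id-P_0)T(u-u^n_{\mathrm{II}}),\qquad n\geq0.
\end{equation}

\smallskip
\noindent
\textbf{Previous results.}
Assumption~1 of~\cite{PN} states that the coarse problem on \(U_\tau\) is
well-posed and that \(\|\Id-P_0\|\leq\sigma\) with \(\sigma\) independent of
\(\tau\). Under this assumption, \cite[Th.~1]{PN} gives the rate \(\sigma\eta\).
Neither \(\sigma\) nor the admissible range of \(\tau\) is quantified there.

Such stability bounds usually come from the duality argument of
Schatz~\cite{Schatz1974}, see~\cite{Galkowski2025}.
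For spectral spaces of local Helmholtz solutions this is the approach
of~\cite{Hu2025,Ma2023,Ma2025b}.
It requires subdomains of diameter \(O(\omega^{-1})\) and, in our notation,
\(\kappa\sqrt\tau\lesssim1\).
The theory of \(H_k\)-GenEO~\cite{CF2026} allows large eigenproblem subdomains,
with a tolerance that is again quadratic in \(\kappa\).
The edge multiscale method of~\cite{Fu2026} also relies on duality and on
small subdomains.
For finite elements, it is known that only \(\kappa\) times the \emph{square}
of the approximation error has to be small~\cite{Du2015,Ihlenburg1995}.
Galkowski, Spence and Tournier~\cite{GST2026} recently reached this
preasymptotic regime for a two-level method.
They use piecewise polynomial coarse spaces, piecewise smooth coefficients and
polynomially bounded \(\kappa\), and obtain \(O(\log\omega)\) iterations.

We prove a contraction at every step in the corresponding regime
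\(\kappa\tau\lesssim1\) for the spectral space \(U_\tau\), under a local
condition and without any regularity theory.
Unlike most of the works above, we do not treat the finite element
discretization.

\section{Convergence under a local condition}

\noindent
\textbf{Local condition.}
Let \(V_j^\circ:=V(\{\chi_j=1\})\). These spaces are mutually orthogonal.
If \(w\in V_j^\circ\), then \(\chi_iw=\delta_{ij}w\), while
\(\chi_i=\delta_{ij}\) and \(\nabla\chi_i=0\) a.e.\ on \(\{\chi_j=1\}\).
Hence, by~\eqref{eq:harmonic},
\begin{equation}\label{eq:core}
    a(K_iz,w)=\delta_{ij}\,a_{\Omega_j}(R_jz,\chi_jw)=0,
    \qquad\forall z\in H^1(\tO_i),\ w\in V_j^\circ.
\end{equation}
So the errors of the method satisfy a Galerkin orthogonality against
\(V_j^\circ\) at no cost. We fix one of the following two choices of spaces
\(W_j\), which are used only in the analysis:
\begin{equation*}
    W_j=\{0\}\ \text{ for all } j,\qquad\text{or}\qquad
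    W_j=V_j^\circ\ \text{ and }\ Z_j=U_{j,\tau}\ \text{ for all } j.
\end{equation*}
In both cases \(W:=\sum_jW_j\) and \(X:=U+W\) are closed, and
\begin{equation}\label{eq:orth}
    a(v,w)=0,\qquad\forall v\in U+\ran T,\ w\in W.
\end{equation}
For \(\varphi\in L^2(\tO_j)\), let \(S_j\varphi\in H^1(\Omega_j)\) solve
\(b_{\Omega_j}(S_j\varphi,v)=m(\varphi,E_jv)\) for all \(v\in H^1(\Omega_j)\),
and set
\begin{equation*}
    \theta_j:=\sup_{0\neq\varphi\in L^2(\tO_j)}
    \frac{\dist(\chi_jS_j\varphi,\,Z_j+W_j)}{|\varphi|},
    \qquad \theta:=\sqrt{k_0k_1}\,\max_j\theta_j.
\end{equation*}
The number \(\theta_j\) involves only data on \(\tO_j\), and it does not
increase when \(Z_j\) grows.
Since \(MNv=\sum_j\chi_jS_j(v|_{\tO_j})\), we get from~\eqref{eq:k01} that
\begin{equation}\label{eq:theta}
    \dist(MNv,X)\leq\theta|v|,\qquad\forall v\in V.
\end{equation}
Our local condition, in which \(\kappa\) does not appear, is
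\begin{equation}\label{eq:local}
    \theta\leq\frac{1}{5C_a}.
\end{equation}
The next result gives three ways to satisfy it. We put
\(\gamma_j:=\omega^{-1}\|\sqrt{\mu/\nu}\,\nabla\chi_j\|_{L^\infty}\), so that
\(\|\chi_jv\|\leq\|v\|_{\Omega_j}+\gamma_j|v|_{\Omega_j}\), and
\(D^\delta:=\{x\in\Omega:\dist(x,D)<\delta\}\).

\begin{proposition}\label{prop:local}
(i) \emph{Small subdomains.}
If \(|v|\leq\epsilon_j\|v\|\) on \(V(\tO_j)\) with \(\epsilon_j\leq1/2\), then
\(\theta_j\leq2\epsilon_j(1+\gamma_j\epsilon_j+\sqrt\tau)\), for either choice
of \(W_j\).

(ii) \emph{Thin overlap.}
Let \(D_1,\ldots,D_J\), \(J\geq2\), be disjoint Lipschitz subdomains with
\(\bigcup_i\overline{D_i}=\overline\Omega\), and let \(C_0>0\).
Suppose that \(\omega^2\) is not a Dirichlet eigenvalue of
\(-\nu^{-1}\nabla\cdot\mu\nabla\) on \(D_j\).
There are \(\delta_0,\beta>0\) and a function \(\varepsilon(\delta)\) tending to
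\(0\) with \(\delta\), depending only on these data, with the following
property. If \(\delta\leq\delta_0\), \(\tO_i\subset D_i^\delta\) for all \(i\),
\(\|\nabla\chi_j\|_{L^\infty}\leq C_0/\delta\) and \(W_j=V_j^\circ\), then
\(\theta_j\leq\varepsilon(\delta)+\beta\sqrt\tau\).

(iii) \emph{Arbitrary decomposition.}
For \(0<\vartheta\leq1\), let \(Y_j\) be spanned by the left singular vectors of
\(\chi_jS_j:(L^2(\tO_j),|\cdot|)\to V\) with singular value larger than
\(\vartheta\). If \(Y_j\subset Z_j\), then \(\theta_j\leq\vartheta\).
With \(\alpha:=\vartheta/(2+2\gamma_j)\), the dimension of \(Y_j\) is at most
the number \(n_j\) of eigenvalues of \(m\) relative to \(c\) on \(V(\tO_j)\)
that exceed \((\alpha/\|E_j\|)^2\).
\end{proposition}

\begin{proof}
Let \(|\varphi|=1\). If \(z\in V\) satisfies \(a(z,v)=m(\varphi,v)\) for all
\(v\in V(\tO_j)\), then \(S_j\varphi=z-R_jz\) by~\eqref{eq:R}.
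Hence, by~\eqref{eq:eta},
\begin{equation}\label{eq:particular}
    \dist(\chi_jS_j\varphi,Z_j+W_j)\leq\dist(\chi_jz,W_j)+\sqrt\tau\,\|z\|.
\end{equation}
This is the splitting into a particular and a harmonic part used
in~\cite{Ma2023}.

(i) We have \(\re a(v,v)\geq\|v\|^2/2\) on \(V(\tO_j)\).
So we can take \(z\in V(\tO_j)\) with \(\|z\|\leq2\epsilon_j\) and
\(|z|\leq2\epsilon_j^2\), and the claim follows from~\eqref{eq:particular}.

(ii) Write \(D=D_j\) and consider, for \(\varphi\in L^2(\Omega)\), the problem
\begin{equation}\label{eq:dirichlet}
    z\in V(D^\delta),\qquad a(z,v)=m(\varphi,v),\quad\forall v\in V(D^\delta).
\end{equation}
We first prove a compactness property.
Let \(z_n\) solve~\eqref{eq:dirichlet} with data \(\varphi_n\) and
\(\delta_n\to0\), with \(\|z_n\|\) and \(|\varphi_n|\) bounded.
Along a subsequence, \(z_n\to z\) weakly in \(V\) and strongly in \(L^2\).
As \(\partial D\) has measure zero, \(z\in V(D)\subset V(D^{\delta_n})\). Thus
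\begin{equation*}
    a(z_n-z,z_n-z)=m(\varphi_n,z_n-z)-a(z,z_n-z)\to0,
\end{equation*}
and taking real parts shows that \(z_n\to z\) strongly in \(V\).

If moreover \(\varphi_n\to0\), then \(a(z,\cdot)=0\) on \(V(D)\).
From \(\im a(z,z)=0\) we get \(z=0\) on \(\partial\Omega\).
So \(z\in H^1_0(D)\), and \(z=0\) by hypothesis.
By contradiction, there are \(\delta_0,\beta\) such that all solutions
of~\eqref{eq:dirichlet} with \(\delta\leq\delta_0\) satisfy
\(\|z\|\leq\beta|\varphi|\). The Fredholm alternative then gives existence.

It remains to bound \(\dist(\chi_jz,V_j^\circ)\) for this solution. Let
\begin{equation*}
    \zeta(x):=\min\{1,\max\{0,\delta^{-1}\dist(x,\Omega\setminus D)-1\}\}.
\end{equation*}
Where \(\zeta>0\), all \(\chi_i\) with \(i\neq j\) vanish, so
\(\zeta z\in V_j^\circ\).
The function \(\chi_j-\zeta\) is bounded by \(1\), its gradient is bounded by
\((C_0+1)/\delta\), and it vanishes outside
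\(\Lambda:=\{x\in D^\delta:\dist(x,\Omega\setminus D)<2\delta\}\).
Each \(x\in\Lambda\) lies within \(2\delta\) of \(\partial D\) and of some
\(\overline{D_i}\), \(i\neq j\).
By the cone property of \(D_i\), after decreasing \(\delta_0\), there is a fixed
\(C_1\) such that the ball \(B(x,C_1\delta)\) contains a ball of radius
\(2\delta\) included in \(D_i\).
On the concentric ball of radius \(\delta\) we have \(z=0\).
Let \(z\mapsto\widehat z\in H^1(\mathbb{R}^d)\) be a fixed bounded extension.
The Poincar\'e inequality gives
\(\|\widehat z\|_{L^2(B(x,C_1\delta))}\leq
C\delta\|\nabla\widehat z\|_{L^2(B(x,C_1\delta))}\).
Summing the squares over a maximal \(\delta\)-separated subset of \(\Lambda\),
we obtain
\begin{equation*}
    \dist(\chi_jz,V_j^\circ)\leq\|(\chi_j-\zeta)z\|
    \leq C\|\nabla\widehat z\|_{L^2(\Sigma_\delta)},
\end{equation*}
where \(\Sigma_\delta\) is the \((C_1+2)\delta\)-neighborhood of \(\partial D\)
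in \(\mathbb{R}^d\).
Let \(\varepsilon(\delta)\) be the supremum of the right-hand side over
\(|\varphi|\leq1\).
The measure of \(\Sigma_\delta\) tends to \(0\), so the compactness property
gives \(\varepsilon(\delta)\to0\). We conclude by~\eqref{eq:particular}.

(iii) Put \(v=S_j\varphi\). For \(\varphi\) in a closed subspace of codimension
at most \(n_j\), the function \(E_jv\) is orthogonal to the \(n_j\) leading
eigenvectors. Then \(|v|_{\Omega_j}\leq|E_jv|\leq\alpha\|v\|_{\Omega_j}\), and
since \(\alpha\leq1/2\),
\begin{equation*}
    \tfrac12\|v\|_{\Omega_j}^2\leq\re b_{\Omega_j}(v,v)=\re m(\varphi,E_jv)
    \leq\alpha|\varphi|\,\|v\|_{\Omega_j}.
\end{equation*}
On this subspace, therefore,
\(\|\chi_jS_j\varphi\|\leq2\alpha(1+\gamma_j)|\varphi|=\vartheta|\varphi|\).
As \(\vartheta\) is arbitrary, \(\chi_jS_j\) is compact, and
\(\dim Y_j\leq n_j\) by the min-max principle.
The bound \(\theta_j\leq\vartheta\) follows from the definition of \(Y_j\).
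\end{proof}

For subdomains of fixed shape, with diameter and overlap of order \(H\), we have
\(\epsilon_j\lesssim\omega H\) and \(\gamma_j\epsilon_j\lesssim1\).
So (i) gives~\eqref{eq:local} for \(\tau\leq1\) when \(\omega H\) is below a
constant.
Part (ii) applies to the space \(U_\tau\) itself with no restriction on
\(\omega H\), but it is not explicit in \(\omega\).
In (iii), \(n_j\) depends neither on \(\tau\) nor on any stability constant.
It stays bounded in a weak scaling regime, where the local geometry, \(\chi_j\)
and \(E_j\) are fixed in units of the wavelength and the bounds on \(\mu,\nu\)
are fixed.

\smallskip
\noindent
\textbf{Residuals orthogonal to the coarse space.}
Instead of approximating a global adjoint solution, we apply the adjoint of the
one-level preconditioner to the residual of a Galerkin error.
In effect, we prove that the compression of \(A^{-1}\) to \(X^\perp\) is
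coercive. That this compression governs the compression of \(A\) to \(X\) is a
classical fact in the theory of projection methods (Kozak's formula,
see~\cite{BS}), although the proof below does not invoke it.

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:local} and \(\eta\leq1/(12C_a)\). Then
\begin{equation}\label{eq:approx}
    \dist(v,X)\leq\tfrac65\|Av\|+\eta\|v\|,\qquad\forall v\in V.
\end{equation}
If \(e\in V\) satisfies \(a(e,v)=0\) for all \(v\in X\), then
\begin{align}
    \re a(e,e)&\geq\frac{2}{3C_a^2}\|Ae\|^2-\eta\|Ae\|\,\|e\|,
    \label{eq:coercive}\\
    \|e\|&\leq\big(\tfrac{18}{5}\sqrt\kappa+\kappa\eta\big)\|Ae\|.
    \label{eq:size}
\end{align}
If \(X\) is invariant under conjugation, \(\frac{18}{5}\sqrt\kappa\) can be
replaced by \(\frac65\) in~\eqref{eq:size}.
\end{lemma}

\begin{proof}
Let \(r\in X^\perp\) with \(\|r\|=1\), and put \(y:=M^*r\) and \(s:=T^*r\).
Taking adjoints in~\eqref{eq:T} gives \(r=A^*y+s\).
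By~\eqref{eq:eta} and~\eqref{eq:theta},
\begin{equation*}
    \|s\|^2=c(r,Ts)\leq\eta\|s\|,\qquad
    |y|^2=c(y,Ny)=c(r,MNy)\leq\theta|y|,
\end{equation*}
so \(\|s\|\leq\eta\) and \(|y|\leq\theta\). Next,
\begin{equation}\label{eq:ayy}
    \|y\|^2-2|y|^2-\imath\,c(Gy,y)=a(y,y)=c(y,r-s).
\end{equation}
The right-hand side has modulus at most \(\frac{13}{12}\|y\|\).
The real part gives \(\|y\|^2\leq\frac{13}{12}\|y\|+\frac{2}{25}\), and the
imaginary part gives \(c(Gy,y)\leq\frac{13}{12}\|y\|\).
Also \(C_a\|y\|\geq\|r-s\|\geq\frac{11}{12}\). Hence
\begin{equation}\label{eq:ybounds}
    \frac{11}{12C_a}\leq\|y\|\leq\frac65,\qquad c(Gy,y)^{1/2}\leq\frac65.
\end{equation}
For \(v\in V\) we have \(c(v,r)=c(Av,y)+c(v,s)\).
Taking the supremum over \(r\) proves~\eqref{eq:approx}.

Now let \(e\neq0\) be as in the statement. After scaling, we can take \(r=Ae\)
above. Since \(e=Mr+Te\), we find, using~\eqref{eq:ayy},
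\begin{equation*}
    a(e,e)=c(r,e)=c(y,r)+c(s,e)=a(y,y)+c(y,s)+c(s,e).
\end{equation*}
Therefore
\begin{equation*}
    \re a(e,e)\geq\|y\|(\|y\|-\eta)-2\theta^2-\eta\|e\|
    \geq\Big(\frac{110}{144}-\frac{2}{25}\Big)\frac{1}{C_a^2}-\eta\|e\|,
\end{equation*}
which implies~\eqref{eq:coercive}.

To bound \(\|e\|\), we use that boundary sources are amplified only by
\(\sqrt\kappa\):
\begin{equation}\label{eq:boundary}
    \|A^{-1}Gv\|^2\leq\kappa\,c(Gv,v),\qquad\forall v\in V.
\end{equation}
Indeed, let \(p=A^{-1}Gv\) and \(A^*z=p\).
Then \(c(Gz,z)=\im c(A^*z,z)\leq\kappa\|p\|^2\), and
\(\|p\|^2=c(Gv,z)\leq c(Gv,v)^{1/2}c(Gz,z)^{1/2}\).
By~\eqref{eq:A},
\begin{equation*}
    e=A^{-1}(A^*y+s)=y+2\imath A^{-1}Gy+A^{-1}s.
\end{equation*}
With~\eqref{eq:ybounds} and~\eqref{eq:boundary}, this gives
\(\|e\|\leq\frac65+\frac{12}{5}\sqrt\kappa+\kappa\eta\), and
hence~\eqref{eq:size}.

Finally, if \(X=\overline X\), then \(\overline r\in X^\perp\).
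The first step gives \(\overline r=A^*y'+s'\) with \(\|y'\|\leq\frac65\) and
\(\|s'\|\leq\eta\). Conjugating and using~\eqref{eq:A}, we get
\(e=\overline{y'}+A^{-1}\overline{s'}\), so \(\|e\|\leq\frac65+\kappa\eta\).
\end{proof}

\noindent
\textbf{Two-level error analysis.}
Inserting~\eqref{eq:size} into~\eqref{eq:coercive}, we see that \(\kappa\) enters
only through \(\kappa\eta^2\).
This leads to the main result, in which the requirement \(\rho<1\)
of~\cite[Th.~1]{PN} also guarantees the stability of the coarse problem.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:setting}, assume the local
condition~\eqref{eq:local}. Let
\begin{equation*}
    \sigma:=12C_a^2\sqrt\kappa,\qquad\text{and suppose that}\qquad
    \rho:=\sigma\sqrt{k_0k_1\tau}<1.
\end{equation*}
Then the coarse problem is well-posed, and
\begin{equation}\label{eq:quasi}
    \|v-P_0v\|\leq\sigma\dist(v,X)\leq\sigma\dist(v,U)
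\end{equation}
for all \(v\in V\) such that \(a(v,\cdot)=0\) on \(W\).
For every initial guess, the iterates converge to the solution
of~\eqref{eq:model}, with
\begin{equation}\label{eq:rate}
    \|u-u^n_{\mathrm{II}}\|\leq\rho^n\|u-u^0_{\mathrm{II}}\|,\qquad n\geq0.
\end{equation}
If \(X\) is invariant under conjugation, the same statement holds with
\(\sigma:=3C_a^2(4+\kappa\eta)\), that is, with
\begin{equation}\label{eq:rate_conj}
    \rho=12C_a^2\sqrt{k_0k_1\tau}+3C_a^2\,\kappa\,k_0k_1\tau.
\end{equation}
\end{theorem}

\begin{proof}
Write \(\sigma=3C_a^2\Gamma\), with \(\Gamma=4\sqrt\kappa\) in the first case and
\(\Gamma=4+\kappa\eta\) in the second.
The hypothesis \(\rho<1\) reads \(\eta\Gamma<1/(3C_a^2)\).
As \(\Gamma\geq4\), Lemma~\ref{lem:key} applies.
Let \(e\) satisfy \(a(e,\cdot)=0\) on \(X\).
In the first case \(\kappa\eta\leq\sqrt\kappa/12\), so in both cases the lemma
gives \(\|e\|\leq\Gamma\|Ae\|\).
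Then~\eqref{eq:coercive} and \(Ae\in X^\perp\) yield
\begin{equation*}
    \frac{1}{3C_a^2}\|Ae\|^2\leq\re a(e,e)\leq\|Ae\|\dist(e,X).
\end{equation*}
Consequently,
\begin{equation}\label{eq:apriori}
    \|e\|\leq\sigma\dist(e,X)\qquad\text{whenever } a(e,\cdot)=0\text{ on }X.
\end{equation}
If \(e\in U\) and \(a(e,\cdot)=0\) on \(U\), then \(a(e,\cdot)=0\) on \(X\)
by~\eqref{eq:orth}, so \(e=0\).
Since \(U\) is finite dimensional, the coarse problem is well-posed.
If \(a(v,\cdot)=0\) on \(W\), then~\eqref{eq:orth} shows
that~\eqref{eq:apriori} applies to \(e=v-P_0v\), which proves~\eqref{eq:quasi}.
Again by~\eqref{eq:orth}, the bound~\eqref{eq:quasi} holds on \(\ran T\).
With~\eqref{eq:eta} we get \(\|(\Id-P_0)T\|\leq\sigma\eta\),
and~\eqref{eq:rate} follows from~\eqref{eq:iteration}.
\end{proof}

If \(W=\{0\}\), then~\eqref{eq:quasi} contains Assumption~1 of~\cite{PN}, with
\(\sigma=12C_a^2\sqrt\kappa\).
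For the other choice of \(W\) the assumption holds too, with a larger constant
that does not affect the rate.

\begin{corollary}\label{cor:assumption}
Let \(U=U_\tau\) and \(W=\sum_jV_j^\circ\neq\{0\}\).
Assume~\eqref{eq:local} and \(\sigma\eta<1\) with \(\sigma=12C_a^2\sqrt\kappa\).
Then \(a\) has an inf-sup constant \(1/\kappa_W>0\) on \(W\), which does not
depend on \(\tau\), and \(\|\Id-P_0\|\leq\sigma(1+2C_a^2\kappa_W)\).
\end{corollary}

\begin{proof}
Let \(w\in W\) satisfy \(a(\cdot,w)=0\) on \(W\), hence on \(X\)
by~\eqref{eq:orth}. From \(\im a(w,w)=0\) we get \(Gw=0\), so
\(Aw=A^*w\in X^\perp\), and \(w=0\) by~\eqref{eq:apriori}.
The Fredholm alternative gives \(\kappa_W<\infty\).

Given \(v\in V\), choose \(w\in W\) with \(A^*w-Av\in W^\perp\), so that
\(\|w\|\leq C_a\kappa_W\|v\|\), and set \(q:=A^{-1}A^*w\).
Then \(a(v-q,\cdot)=0\) on \(W\), and \(P_0q=0\) by~\eqref{eq:orth}.
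By~\eqref{eq:A} and~\eqref{eq:boundary},
\(\|q\|\leq3\sqrt{\kappa C_a}\|w\|\leq\sigma\|w\|/4\).
By~\eqref{eq:approx}, \(\dist(q,X)\leq(\frac65C_a+\frac14)\|w\|\).
Applying~\eqref{eq:quasi} to \(v-q\), we conclude that
\(\|v-P_0v\|\leq\|q\|+\sigma\dist(v-q,X)\leq\sigma(\|v\|+2C_a\|w\|)\).
\end{proof}

In cases (i) and (ii) of Proposition~\ref{prop:local}, Theorem~\ref{th:main}
concerns the algorithm of~\cite{PN} without any modification.
For an arbitrary decomposition, take \(Z_j=U_{j,\tau}+Y_j\) with
\(\vartheta=1/(5C_a\sqrt{k_0k_1})\) and \(W=\{0\}\). Then \(\rho<1\) is the only
hypothesis left.
Whenever~\eqref{eq:local} holds with \(W=\{0\}\), replacing \(Z_j\) by
\(Z_j+\overline{Z_j}\) gives the rate~\eqref{eq:rate_conj}.
This at most doubles the coarse dimension and needs no new eigenproblem.
The device of adding conjugates is borrowed from~\cite{Chen2023}.

If the local eigenvalues decay like a power of their index, passing from
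\(\tau\sim\kappa^{-2}\) to \(\tau\sim\kappa^{-1}\) halves the exponent of
\(\kappa\) in the number of eigenvectors per subdomain.
Since the preconditioned operator is within \(\rho\) of the identity, GMRES in
the inner product \(c\) also reduces the preconditioned residual by at least
\(\rho^n\) in \(n\) steps.

\section{One-dimensional illustrations}

In this section \(d=1\) and \(\mu=\nu=1\).
Each \(E_j\) continues the values at the endpoints of \(\Omega_j\) lying in
\(\Omega\) affinely down to zero, within \(\tO_j\).
We write \(\mathcal H:=\operatorname{span}\{e^{\imath\omega x},
e^{-\imath\omega x}\}\).
In all examples \(\chi_j>0\) on \(\Omega_j\).
By~\eqref{eq:harmonic}, \(\ran K_j\subset\chi_j\mathcal H\), and
\(K_jg=\chi_jg\) for \(g\in\mathcal H\) if \(\tO_j\) does not touch
\(\partial\Omega\).

\smallskip
\noindent
\textbf{Sharpness of the threshold.}
A dilation, which multiplies all forms by the same factor, turns the problem on
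\((0,1)\) at frequency \(L\) into the problem on \(\Omega=(0,L)\) with
\(\omega=1\). We work with the latter.
Let \(h=10^{-3}\), let \(L/h\) be an integer and let \(0<t\leq1/2\).
For \(1\leq i\leq L/h\), put \(x_i=(i-\frac12)h\), and let \(I_i\) and \(B_i\)
be the open intervals with center \(x_i\) and lengths \(h\) and \(h/2\).
Let \(\xi_i\) be the hat function of height \(1\) on \(B_i\).
Let \((\psi_i)\) be the continuous partition of unity with \(\psi_i=1\) on
\(B_i\), which is affine between consecutive \(B_i\) and constant on the two
remaining end intervals. We use two families of subdomains:
\begin{itemize}
\item principal subdomains \(\Omega_i=\{\psi_i>0\}\), with weights
\(\chi_i=\psi_i-t\xi_i\);
\item auxiliary subdomains \(B_i\), with weights \(t\xi_i\).
\end{itemize}
The extended subdomains are the \(h/4\)-neighborhoods in \(\Omega\), and the
extensions reach zero at distance \(h/8\). Thus \(k_0=2\) and \(k_1=3\).

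\begin{theorem}\label{th:sharp}
There is a constant \(C\geq2\) such that the following holds for this
decomposition if \(L\geq C\) and \(Ct^2\leq\tau\leq1/C\).
We have \(C_a\leq3\) and \(L/C\leq\kappa\leq CL\), and~\eqref{eq:local} holds
with \(W=\{0\}\). Moreover, whenever the coarse problem is well-posed,
\begin{alignat}{2}
    \|(\Id-P_0)T\|&\geq\frac{t^2L}{C+t^2L}-Ct,
    &\qquad&\text{for } U=U_\tau\text{ and for }U=U_\tau+\overline{U_\tau},
    \label{eq:lower_rate}\\
    \|\Id-P_0\|&\geq C^{-1}\min\{L^{1/2},\tau^{-1/2}\},
    &&\text{for } U=U_\tau.\label{eq:lower_sigma}
\end{alignat}
\end{theorem}

\begin{proof}
The constants hidden in \(\lesssim\), \(\simeq\) and \(O(\cdot)\) do not depend
on \(L\), \(t\) or \(\tau\). Note that \(t\leq1/C\).

\emph{Step 1: constants and coarse space.}
For \(L\geq2\), the trace inequality on unit intervals gives \(\|G\|\leq2\), so
\(C_a\leq3\).
Proposition~\ref{prop:local}(i) applies with \(\epsilon_j=2h\) and
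\(\gamma_j\leq2/h\), and gives \(\theta\leq24\sqrt6\,h<1/15\).
We have \(A^{-1}=(\Id+2A^{-1}N)(\Id-\imath G)^{-1}\), and \(A^{-1}N\) has the
integral kernel \(\frac{\imath}{2}e^{\imath|x-x'|}\). Hence \(\kappa\lesssim L\).
The reverse bound will follow from~\eqref{eq:packet}.

Up to translation there are finitely many local problems, and they do not depend
on \(t\). Hence \(\|M\|\lesssim1\), and \(\|K_j\|\lesssim t\) on the auxiliary
subdomains, which therefore contribute nothing to \(U_\tau\).
On a principal subdomain other than the first and the last,
\(\|K_ig\|\gtrsim\|g\|_{\tO_i}\) for \(g\in\mathcal H\), so
\(U_{i,\tau}=\chi_i\mathcal H\).
Thus both spaces \(U\) consist of sums \(v=\sum_i\chi_iv_i\) over the principal
subdomains with \(v_i\in\mathcal H\), and they contain all such sums whose first
and last terms vanish. Since \(v=(1-t\xi_i)v_i\) on \(B_i\),
\begin{equation}\label{eq:stable}
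    \textstyle\sum_i\|\chi_iv_i\|^2\lesssim\|v\|^2.
\end{equation}

\emph{Step 2: proof of~\eqref{eq:lower_sigma}.}
The function \(y=\max\{0,1-4x/h\}\) belongs to \(V_1^\circ\).
By~\eqref{eq:core}, \(q:=A^{-1}A^*y\) satisfies \(P_0q=0\).
Integration by parts gives \(a(e^{\imath x},v)=-2\imath\,\overline{v(0)}\), so
\(q=y+2\imath A^{-1}Gy=y-e^{\imath x}\).
Hence \(\|q\|\simeq\sqrt L\), while \(\|Aq\|\lesssim1\).
By~\eqref{eq:approx},
\begin{equation*}
    \sqrt L\lesssim\|(\Id-P_0)q\|\leq\|\Id-P_0\|\dist(q,U_\tau)
    \lesssim\|\Id-P_0\|\,(1+\sqrt{\tau L}).
\end{equation*}

\emph{Step 3: a coarse Bloch wave.}
In this step the interior pattern of weights is repeated periodically on
\(\mathbb{R}\), forms carry no boundary term, and \(I\) is any cell \(I_i\).
A function with \(v(x+h)=e^{\imath h}v(x)\) has an expansion in the functions
\(e^{\imath(1+2\pi n/h)x}\), \(n\in\mathbb{Z}\), which diagonalize \(a_I\) and
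\(c_I\). If \(v_\perp\) denotes the sum of the terms with \(n\neq0\), then
\begin{equation}\label{eq:gap}
    a_I(e^{\imath x},v)=0,\qquad
    \tfrac12\|v_\perp\|_I^2\leq a_I(v,v)\leq\|v_\perp\|_I^2.
\end{equation}
Let \(\mathcal B\) be the two-dimensional space of such functions that have the
form \(\sum_{i\in\mathbb{Z}}\chi_iv_i\) with \(v_i\in\mathcal H\).
Let \(\lambda\) be the minimum of \(a_I(v,v)/\|v\|_I^2\) on
\(\mathcal B\setminus\{0\}\).
The trial function \((1-t\sum_i\xi_i)e^{\imath x}\) gives
\(\lambda\lesssim t^2\).
By~\eqref{eq:gap}, a minimizer can then be normalized as
\begin{equation*}
    z_*=\textstyle\sum_i\chi_ig_i=e^{\imath x}-w,\qquad g_i\in\mathcal H,\quad
    w=w_\perp,\quad\|w\|_I^2\simeq\lambda.
\end{equation*}
On \(B_i\) we have \(\|g_i\|_{B_i}\simeq1\) and
\(w=(e^{\imath x}-g_i)+t\xi_ig_i\).
As \(e^{\imath x}-g_i\) and \(g_i\) lie in \(\mathcal H\),
\begin{equation*}
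    a_{B_i}(w,\xi_ig_i)=t\,a_{B_i}(\xi_ig_i,\xi_ig_i)
    =t\,\|\xi_i'g_i\|_{L^2(B_i)}^2\gtrsim t.
\end{equation*}
So \(\|w\|_I\simeq t\) and \(\lambda\simeq t^2\).
For \(v\in\chi_i\mathcal H\), the function
\(\sum_ne^{-\imath nh}v(\cdot+nh)\) lies in \(\mathcal B\).
Testing the Euler equation of the minimizer with it gives
\begin{equation}\label{eq:bloch}
    a_{\mathbb{R}}(v,z_*)=\lambda\,c_{\mathbb{R}}(v,z_*),
    \qquad\forall v\in\chi_i\mathcal H,\ i\in\mathbb{Z}.
\end{equation}

\emph{Step 4: wave packets.}
Fix a real nonzero \(\Phi\in C_c^\infty(\frac14,\frac34)\), and set
\begin{equation*}
    \phi(x):=L^{-1/2}\Phi(x/L),\qquad z:=\phi\,e^{\imath x},\qquad
    z_0:=\textstyle\sum_i\phi(x_i)\chi_ig_i\in U.
\end{equation*}
Integration by parts gives
\(a(z,v)=\int\phi'e^{\imath x}(\overline{v}'-\imath\overline v)\,\mathrm{d}x\),
and \(Gz=0\). Since \(\phi'=O(L^{-3/2})\),
\begin{equation}\label{eq:packet}
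    \|z\|\simeq1,\qquad\|Az\|=\|A^*z\|\lesssim L^{-1},\qquad
    \|z_0-\phi z_*\|\lesssim L^{-1},\qquad\|\phi w\|\lesssim t.
\end{equation}
If \(t<1/L\), the right-hand side of~\eqref{eq:lower_rate} is negative, so we
assume \(t\geq1/L\).
Then \(\|z-z_0\|\lesssim t\), \(\|z_0\|\simeq1\) and \(\|A^*z_0\|\lesssim t\).
The function \(z_0\) vanishes on the first and last principal subdomains.
On the others, \(\|z_0-\phi(x_i)z_*\|_{\Omega_i}\lesssim L^{-3/2}\).
Hence~\eqref{eq:bloch}, \eqref{eq:stable} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:quasimode}
    a(v,z_0)=\lambda\,c(v,z_0)+O(L^{-1})\|v\|,\qquad\forall v\in U.
\end{equation}
By~\eqref{eq:packet} and \(\|A^*z_0\|\lesssim t\), we have
\(a(z-z_0,z_0)=a(\phi w,\phi z_*)+O(t/L)\).
Replacing \(\phi\) by \(\phi(x_i)\) on \(I_i\) costs \(O(t/L^2)\) per cell, and
\(a_I(w,z_*)=-\lambda\|z_*\|_I^2\) by~\eqref{eq:gap}. Therefore
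\begin{equation}\label{eq:shift}
    a(z-z_0,z_0)=-\lambda\textstyle\sum_i\phi(x_i)^2\|z_*\|_I^2+O(t/L)
    =-\lambda\|z_0\|^2+O(t/L).
\end{equation}

\emph{Step 5: proof of~\eqref{eq:lower_rate}.}
Let \(e:=(\Id-P_0)Tz\) and \(v:=z_0-P_0Tz\in U\).
Then \(e=v+(z-z_0)-MAz\), so \(\|v\|\leq\|e\|+O(t)\).
Galerkin orthogonality reads
\begin{equation*}
    0=a(e,z_0)=a(v,z_0)+a(z-z_0,z_0)-c(MAz,A^*z_0),
\end{equation*}
and the last term is \(O(t/L)\).
With~\eqref{eq:quasimode} and~\eqref{eq:shift} we obtain, for some constant
\(C'\),
\begin{equation*}
    \lambda\|z_0\|\leq(\lambda+C'/L)(\|e\|+C't).
\end{equation*}
Since \(\lambda\simeq t^2\), \(\|z\|\simeq1\) and \(\|z_0\|=\|z\|+O(t)\), this
proves~\eqref{eq:lower_rate}.
\end{proof}

Suppose that thresholds \(\tau\leq1/C\) are chosen so that
\(\kappa\tau\to\infty\) as \(L\to\infty\).
With \(t^2=\min\{\tau/C,L^{-1/2}\}\), the right-hand side
of~\eqref{eq:lower_rate} tends to \(1\).
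So \(\tau\lesssim\kappa^{-1}\) is necessary for a contraction factor that is
uniformly less than one over the decompositions covered by
Theorem~\ref{th:main}.
With \(t^2=\tau/C\) and \(\kappa^{-2}\ll\tau\ll\kappa^{-1}\), the lower bound
is of order \(\kappa\tau\) and matches~\eqref{eq:rate_conj}.

By~\eqref{eq:lower_sigma}, the stability constant of \(U_\tau\) is of exact order
\(\sqrt\kappa\) throughout the range of Theorem~\ref{th:main}, however small
\(\tau\) is. The reason is that adjoint solutions satisfy the conjugate
impedance condition, whereas the elements of \(U_\tau\) satisfy the original one.
These are worst-case statements on operator norms. They do not bound GMRES
iteration counts from below. We also do not know whether the rate
\(\sqrt{\kappa\tau}\) for \(U_\tau\) is attained when \(\kappa\tau\ll1\).

\smallskip
\noindent
\textbf{Role of the local condition.}
It is suggested in~\cite{PN} that their Assumption~1 can be obtained by taking
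\(\tau\) small. Our last result shows that this is not so for every
decomposition, so that some hypothesis such as~\eqref{eq:local} is needed.

\begin{proposition}\label{prop:counter}
Let \(U=U_\tau\).

(i) There are a frequency and a decomposition into four intervals, two of them
contained in a third, for which the coarse problem is singular for all
sufficiently small \(\tau\).

(ii) For \(\omega=1\) and \(\Omega=(-1,\pi+1)\), there are decompositions into
three consecutive intervals with overlap \(\delta\in(0,\frac14)\) and
\(k_0=k_1=2\) with the following property.
For all sufficiently small \(\tau\), either the coarse problem is singular or
\(\|\Id-P_0\|\gtrsim\delta^{-1/2}\).
\end{proposition}

\begin{proof}
Each \(K_j\) has rank at most two, so \(U_\tau=\sum_j\ran K_j\) for small
\(\tau\).

(i) Take \(\Omega=(-2,7)\), \(\Omega_1=(0,2)\), \(\Omega_2=(1,3)\),
\(\Omega_3=(-2,5)\) and \(\Omega_4=(4,7)\), each extended by \(1/2\) within
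\(\Omega\). Let \(\chi_1,\chi_2\) be the hat functions of height \(1/2\) on
\(\Omega_1,\Omega_2\), let \(\chi_4=\min\{1,\max\{0,x-4\}\}\), and let
\(\chi_3=1-\chi_1-\chi_2-\chi_4\).
The space \(Y:=\chi_1\mathcal H+\chi_2\mathcal H\subset H^1_0(0,3)\) is contained
in \(U_\tau\). In its basis \(\chi_j\cos\omega x\), \(\chi_j\sin\omega x\),
\(j=1,2\), the matrix of \(a\) is real symmetric and continuous in \(\omega\).
It is positive definite at \(\omega=1<\pi/3\).
For \(v=(\chi_1+\imath\chi_2)e^{-\imath\omega x}\) we compute
\begin{equation*}
    a(v,v)=\int\big((\chi_1')^2+(\chi_2')^2\big)\,\mathrm{d}x
    -2\omega\int(\chi_1\chi_2'-\chi_2\chi_1')\,\mathrm{d}x=1-\frac{\omega}{2},
\end{equation*}
which is negative at \(\omega=3\).
So for some \(\omega\in(1,3)\) there is \(0\neq y\in Y\) with \(a(y,\cdot)=0\) on
\(Y\). For \(g\in\mathcal H\), we have \(a(y,g)=0\) by integration by parts, and
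\(a(y,\chi_4g)=0\) because the supports are disjoint.
By difference, \(a(y,\chi_3g)=0\). Hence \(a(y,\cdot)=0\) on \(U_\tau\).

(ii) Take \(\Omega_1=(-1,0)\), \(\Omega_2=(-\delta,\pi+\delta)\) and
\(\Omega_3=(\pi,\pi+1)\), each extended by \(\delta\) within \(\Omega\), with
weights that are affine on the overlaps.
Let \(y=\sin x\) on \((0,\pi)\) and \(y=0\) elsewhere.
Then \(y\in V_2^\circ\) and \(Gy=0\), so \(a(y,\cdot)=0\) on \(U_\tau\)
by~\eqref{eq:core}. If \(P_0\) is defined, it follows that \(P_0y=0\).
Since \(\chi_2\sin x\in U_\tau\),
\begin{equation*}
    \sqrt\pi=\|y\|\leq\|\Id-P_0\|\,\|y-\chi_2\sin x\|
    \lesssim\sqrt\delta\,\|\Id-P_0\|.
\end{equation*}
\end{proof}

In the second example \(\kappa\), \(C_a\), \(k_0\) and \(k_1\) do not depend on
\(\delta\). The instability is caused by the Dirichlet resonance of
\((0,\pi)\), which is the situation excluded in
Proposition~\ref{prop:local}(ii).

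\end{document}
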